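# The Exact Dimension of Bias–Energy Realization for Radial Clipping in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Litvinov proved that a single random vector in $\mathbb R^3$ reproduces the norm distribution of an integrable Hilbert-valued random vector, together with the bias and energy of its radial clipping at every threshold. We ask which Banach spaces admit such a reduction, and to which dimension.

We answer this for every real Banach space $E$. The least dimension is $\min\{\dim E,\kappa(E)+3\}$, where $\kappa(E)$ is the codimension of the largest Hilbert $\ell_2$-summand of $E$. One fixed subspace of $E$ attains this value. No smaller dimension suffices, even for finitely supported distributions and even if the target norm may depend on the distribution.

Thus a bounded dimension suffices exactly for $\ell_2$-sums of a finite-dimensional space and a Hilbert space. Among spaces of dimension at least four, three-dimensional realization characterizes Hilbert space. For $\ell_q^n$ with $q\ne2$, and for the nuclear and operator norms, not even one dimension can be saved.

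## 1. Introduction

Clipping a random vector moves its mean and changes its dispersion. In a Hilbert space these two effects have a low-dimensional description: by [8, Theorem 4.5], any way in which they can depend on the threshold already occurs in $\mathbb R^3$. That paper leaves general normed spaces aside and does not show that three dimensions are needed.

Gradients are also clipped in the $\ell_1$ norm, the nuclear norm, and sums of layerwise norms [11]. We determine exactly how much of the reduction survives for an arbitrary norm.

### 1.1. Problem formulation

All spaces are real, and all random vectors are Bochner integrable. For $\tau>0$, let $C_\tau(x)=\min\{1,\tau/\|x\|\}\,x$, with $C_\tau(0)=0$. The *bias* and *energy* of a random vector $X$ are
$$
b_X(\tau)=\|\mathbb E C_\tau(X)-\mathbb E X\|,\qquad
V_X(\tau)=\mathbb E\|C_\tau(X)-\mathbb E C_\tau(X)\|^2 .
$$
A random vector $Z$ in another normed space *realizes* $X$ if $\|Z\|$ and $\|X\|$ have the same law, $b_Z=b_X$, and $V_Z=V_X$.

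For a Banach space $E$, let $d(E)$ be the least $d$ such that every $E$-valued random vector is realized in some normed space of dimension at most $d$. That space may depend on the random vector. If there is no such $d$, put $d(E)=\infty$. The problem is to compute $d(E)$.

### 1.2. From Hilbert space to an arbitrary norm

Write $F\oplus_2H$ for the direct sum with norm $(\|x\|_F^2+\|z\|_H^2)^{1/2}$. Let $\kappa(E)$ be the least dimension of $F$ in an isometric decomposition $E=F\oplus_2H$ with $H$ Hilbert, possibly zero. We identify all infinite dimensions with $\infty$. The answer is
$$
\boxed{d(E)=\min\{\dim E,\ \kappa(E)+3\}.}
$$

The main work is the lower bound. A realization may use any norm, and any distribution on each sphere, so it has infinitely many free parameters even in a fixed dimension. We construct distributions whose clipped mean travels back and forth along prescribed lines. Their energy nearly attains a lower bound that holds in every normed space. This leaves a $d$-dimensional realization with only $d$ effective parameters per line, and a packing argument finishes the proof.

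### 1.3. Organization of the paper

Section 2 describes the Hilbert summand and states the theorem. Section 3 proves the upper bound. Section 4 identifies geometric quantities that realizations must preserve, and Section 5 derives the lower bound from them. Section 6 treats specific norms. Sections 7–9 discuss earlier work, verification, and limitations.

## 2. The Hilbert summand and the exact dimension

Let $H(E)$ be the set of $z\in E$ such that, for every $x\in E$, the function $t\mapsto\|x+tz\|^2$ is a polynomial of degree at most two. The decomposition below is known from the theory of $L^2$-summand vectors [1]. We include a proof.

**Lemma 2.1 (The largest Hilbert summand).** *The set $H(E)$ is a closed Hilbert subspace, and $E=F\oplus_2H(E)$ for a closed subspace $F$ with $H(F)=\{0\}$ and $\dim F=\kappa(E)$. If $\kappa(E)=\infty$, then $\kappa$ is unbounded on the finite-dimensional subspaces of $E$.*

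*Proof.* For $z\in H(E)$, write $\|x+tz\|^2=\|x\|^2+2t\lambda_z(x)+t^2\|z\|^2$. Then
$$
\lambda_z(x)=\|z\|\lim_{t\to\infty}\bigl(\|x+tz\|-t\|z\|\bigr)
=-\|z\|\lim_{t\to\infty}\bigl(\|x-tz\|-t\|z\|\bigr).
$$
So $\lambda_z$ is both convex and concave and vanishes at zero. It is therefore linear, with norm at most $\|z\|$.

Expanding $\|x+tz+tw\|^2$ in two steps shows that $H(E)$ is a subspace and that $z\mapsto\lambda_z$ is linear. The subspace is closed because pointwise limits of polynomials of degree at most two are such polynomials. It satisfies the parallelogram law, with inner product $\langle w,z\rangle=\lambda_z(w)$.

By the Riesz theorem, $\lambda_z(x)=\langle\Pi x,z\rangle$ for a bounded projection $\Pi$ onto $H(E)$. With $F=\ker\Pi$ we get $E=F\oplus_2H(E)$ and $H(F)\subset F\cap H(E)=\{0\}$. Every Hilbert $\ell_2$-summand lies in $H(E)$, so $\dim F=\kappa(E)$.

Finally, fix a finite-dimensional $W\subset F$. As $E_1$ increases through the finite-dimensional subspaces containing $W$, the subspaces $W\cap H(E_1)$ decrease, with intersection $W\cap H(E)=\{0\}$. One of them is therefore zero, and then $\kappa(E_1)\ge\dim W$. ∎

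**Theorem 2.2 (Exact realization dimension).** *For every nonzero real Banach space $E$,*
$$
d(E)=\min\{\dim E,\ \kappa(E)+3\}.
$$
*If this number is finite, one subspace of $E$ of this dimension realizes all $E$-valued random vectors. For every integer $d<d(E)$, some finitely supported $E$-valued random vector has no realization in any normed space of dimension at most $d$.*

## 3. The upper bound

We use the following result.

**Theorem 3.1 (Litvinov [8, Theorem 4.5]).** *Every integrable random vector in a nonzero real Hilbert space is realized in Euclidean $\mathbb R^3$.*

By the variance identity, such a realization also preserves $\|\mathbb E C_\tau(X)\|$. We need a version in which the amount of clipping is decided by a larger radius.

**Lemma 3.2 (Replacing one component).** *Let $W$ be a Hilbert-valued random vector and $S\ge\|W\|$ an integrable random variable. Put $a_\tau=\min\{1,\tau/S\}$. On an extension of the probability space there is an $\mathbb R^3$-valued $W'$ with $\|W'\|=\|W\|$ almost surely and, for all $\tau>0$,*
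$$
\|\mathbb E[a_\tau W']\|=\|\mathbb E[a_\tau W]\|,\qquad
\|\mathbb E[(1-a_\tau)W']\|=\|\mathbb E[(1-a_\tau)W]\|.
$$

*Proof.* Given $(S,W)$, let $X^\circ$ equal $SW/\|W\|$ with probability $\|W\|/S$, and zero otherwise. This probability is taken to be zero when $W=0$. Then $\mathbb E C_\tau(X^\circ)=\mathbb E[a_\tau W]$ and $\mathbb EX^\circ=\mathbb EW$.

Let $Z^\circ$ realize $X^\circ$ in $\mathbb R^3$, and let $\mu$ be the common law of their norms. Let $K(s,\cdot)$ be a version of the conditional law of $Z^\circ/\|Z^\circ\|$ given $\|Z^\circ\|=s>0$, and let $u(s)$ be its mean. Given the original variables, draw a unit vector $\xi$ from $K(S,\cdot)$ and put $W'=\|W\|\xi$, with $W'=0$ if $S=0$. Then
$$
\mathbb E[a_\tau W']
=\mathbb E\Bigl[\frac{\|W\|}{S}\min\{S,\tau\}\,u(S);\ S>0\Bigr]
=\int_{(0,\infty)}\min\{s,\tau\}\,u(s)\,d\mu(s)
=\mathbb E C_\tau(Z^\circ).
$$
Letting $\tau\to\infty$ gives $\mathbb EW'=\mathbb EZ^\circ$. Both identities follow. ∎

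*Proof of the upper bound in Theorem 2.2.* We may assume that $\kappa(E)<\infty$ and $\dim H(E)\ge3$, since otherwise the asserted bound is $\dim E$. Write $X=(U,W)\in F\oplus_2H(E)$. Apply Lemma 3.2 with $S=\|X\|$, and put $Z=(U,W')\in F\oplus_2\mathbb R^3\subset E$. Then $\|Z\|=\|X\|$ almost surely. Moreover,
$$
\begin{aligned}
b_X(\tau)^2&=\|\mathbb E[(1-a_\tau)U]\|^2+\|\mathbb E[(1-a_\tau)W]\|^2,\\
V_X(\tau)&=\mathbb E\|a_\tau U-\mathbb E[a_\tau U]\|^2+\mathbb E\|a_\tau W\|^2-\|\mathbb E[a_\tau W]\|^2 .
\end{aligned}
$$
No term changes when $W$ is replaced by $W'$. ∎

## 4. What a realization must preserve

In a finite-dimensional normed space, let
$$
J(x)=\{f:\ f(x)=\|x\|^2,\ \|f\|=\|x\|\}
$$
be the duality set of $x$. A nonzero $x$ is *smooth* if $J(x)$ consists of one functional, denoted $J_x$. The norm is then differentiable at $x$, with derivative $J_x/\|x\|$. Almost every $x$ is smooth.

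For a square-integrable random vector $Y$, put
$$
Q_Y(x)=\tfrac12\mathbb E\bigl[\|Y+x\|^2+\|Y-x\|^2\bigr]-\mathbb E\|Y\|^2 .
$$
In a Hilbert space $Q_Y(x)=\|x\|^2$. In other spaces $Q_Y(x)$ also carries information about the direction of $x$.

**Proposition 4.1 (Transfer of geometric data).** *Let $E$ be finite-dimensional, and suppose that every finitely supported $E$-valued random vector is realized in dimension at most $d$. Let $Y$ be a finitely supported symmetric random vector in $E$, and let $e\in E$ satisfy $\|e\|\le1$. Let $v_1,\dots,v_n\in E$ be such that all $v_j$ and $v_j+v_{j+1}$ are smooth. Fix $M\ge1$ and $0<\eta\le1$.*

*Then there are a normed space $G$ with $\dim G\le d$, a random vector $Y'$ in $G$ with $\mathbb E\|Y'\|^2\le\mathbb E\|Y\|^2+1$, a vector $e'\in G$ with $\|e'\|\le1$, vectors $v_j'\in G$, and functionals $f_j\in J(v_j')$ with the following properties.*

*(a) The numbers $\|v_j'\|$ and $\|v_{j+1}'-v_j'\|$ are within $\eta$ of $\|v_j\|$ and $\|v_{j+1}-v_j\|$, respectively.*

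*(b) $|Q_{Y'}(tv_j')-Q_Y(tv_j)|\le\eta$ for $0\le t\le M$.*

*(c) $|f_j(e')-J_{v_j}(e)|\le\eta$.*

*Proof.* We choose four parameters in this order: a large $T\ge2M$, a large $R\ge1$, a small $\varepsilon\in(0,\frac12)$, and a large $\rho$.

The symbols $O(\cdot)$ and $o(1)$ refer to $\rho\to\infty$ with the other parameters fixed. They are uniform over all realizing spaces and random vectors. We write $\approx$ and $\lesssim$ for equality and inequality up to an additive error $C_{T,R}\,\varepsilon+o(1)$. All constants may depend on the data in the statement.

*1. The distribution.* Consider the closed polygon whose successive vertices $P_0,\dots,P_{4n+1}$ are
$$
0,\quad \varepsilon v_1,\,-Tv_1,\,Tv_1,\,-\varepsilon v_1,\quad\dots,\quad
\varepsilon v_n,\,-Tv_n,\,Tv_n,\,-\varepsilon v_n,\quad 0 .
$$
Its sides $w_k=P_k-P_{k-1}$ are smooth vectors. Put $L_k=\|w_k\|$. The total length $\sum L_k$ is bounded in terms of $T$, independently of $R,\varepsilon,\rho$.

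Set $r_k=\rho^{3^k}$ for $k\ge0$, and $p_k=L_k/r_k$ for $k\ge1$. Let $X=r_kw_k/L_k$ with probability $p_k$. With the remaining probability $p_0=1-o(1)$, let $X$ have the law of $Re+Y$. For large $\rho$ we have $\|Re+Y\|<\rho$. Since the polygon is closed, $\mathbb EX=p_0Re$.

Let $Z$ realize $X$ in a space $G$ of dimension at most $d$. Letting $\tau\to0$ in the bias gives $\|\mathbb EZ\|=\|\mathbb EX\|\le R$. Put $e'=\mathbb EZ/R$.

Let $Y'$ have the law of $Z-\mathbb EZ$ given $\|Z\|<\rho$, and let $U_k$ have the law of $Z/r_k$ given $\|Z\|=r_k$. At the threshold $\tau=\rho$ the bias is $o(1)$, and the spheres of radii $r_k$, $k\ge1$, contribute $o(1)$ to the energy. Equality of the energies therefore gives
$$
\mathbb E\|Y'\|^2=\mathbb E\|Y\|^2+o(1). \tag{1}
$$

*2. Bias and energy along the polygon.* Define
$$
w_k'=L_k\mathbb EU_k,\qquad P_k'=-\sum_{i>k}w_i',\qquad
\gamma_k(\theta)=P_{k-1}+\theta w_k,\qquad \gamma_k'(\theta)=P_{k-1}'+\theta w_k'.
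$$
We use the thresholds $\tau=\theta r_k$ with $\varepsilon/(T+\varepsilon)\le\theta\le1$. For large $\rho$ they exceed $r_{k-1}$, so
$$
\mathbb EC_\tau(Z)-\mathbb EZ=-\sum_{i\ge k}(1-\tau/r_i)w_i'=\gamma_k'(\theta)+O(r_k^{-2}).
$$
The same calculation applies to $X$. Hence
$$
\|\gamma_k'(\theta)\|=\|\gamma_k(\theta)\|+O(r_k^{-2}). \tag{2}
$$

For the energy, put $\Phi(x)=\mathbb E\|Y-x\|^2$, $\Phi'(x)=\mathbb E\|Y'-x\|^2$, and
$$
g_i(\theta,x)=\mathbb E\|\theta r_iU_i-Re'-x\|-\theta r_i,\qquad
\Psi_k(x)=2\sum_{i<k}L_i\,g_i(1,x),\qquad A_k=\sum_{i<k}J_{w_i}.
$$
Primes mark objects in $G$ and never denote derivatives. Each $g_i$ is jointly convex and is $1$-Lipschitz in $x$. Thus $\Psi_k$ is convex. Its Lipschitz constant and $\|A_k\|$ are bounded in terms of $T$.

Let $\sigma_i=\min\{r_i,\tau\}$ and $y=\mathbb EC_\tau(Z)=O(1)$. Since $\bigl|\|\sigma_iU_i-y\|-\sigma_i\bigr|\le\|y\|$, the $i$th sphere contributes
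$$
p_i\,\mathbb E\|\sigma_iU_i-y\|^2
=p_i\sigma_i^2+2p_i\sigma_i\bigl(\mathbb E\|\sigma_iU_i-y\|-\sigma_i\bigr)+o(1)
$$
to the energy. The factor $p_i\sigma_i$ equals $L_i$ for $i<k$, equals $\theta L_k$ for $i=k$, and is $o(1)$ for $i>k$.

The same expansion holds for $X$. There, smoothness of $w_i$ gives
$$
L_i\bigl(\|\sigma_iw_i/L_i-y\|-\sigma_i\bigr)=-J_{w_i}(y)+o(1)
$$
uniformly for bounded $y\in E$. Equate the two energies and cancel $\sum p_i\sigma_i^2$. With $x=\gamma_k(\theta)$ and $x'=\gamma_k'(\theta)$, we obtain
$$
\Phi'(x')+\Psi_k(x')+2\theta L_kg_k(\theta,x')
=\Phi(x)-2(A_k+\theta J_{w_k})(Re+x)+o(1). \tag{3}
$$

*3. The bias keeps each group of sides on a line.* Fix $j$ and write $v=v_j$. Let $k=4j-1$ be the index of the side from $-Tv$ to $Tv$. Define $v'=v_j'=w_k'/(2T)$, so that $\|v'\|\le\|v\|$. Using (2) at $\theta=\frac12$ and at $\theta=1$, we get
$$
\gamma_k'\Bigl(\frac{T+t}{2T}\Bigr)=tv'+O(r_k^{-2})\quad(|t|\le T),\qquad
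\|v'\|=\|v\|+O(r_k^{-2}). \tag{4}
$$
Side $k-1$ passes through zero at $\theta=\varepsilon/(T+\varepsilon)$. Side $k+1$ does so at $\theta=T/(T+\varepsilon)$. Applying (2) at these two points and using (4) gives
$$
w_{k-1}'=-(T+\varepsilon)v'+O(r_{k-1}^{-2}),\qquad w_{k+1}'=-(T+\varepsilon)v'+o(1). \tag{5}
$$
Consequently $P_{k-2}'=\varepsilon v'+o(1)$ and $P_{k+1}'=-\varepsilon v'+o(1)$.

For $j<n$, the midpoint of side $k+2$ is $\frac\varepsilon2(v_{j+1}-v_j)$. Its counterpart in $G$ is $\frac\varepsilon2(v_{j+1}'-v_j')+o(1)$. Thus (2) and (4) prove (a) for large $\rho$.

*4. A convex excess that vanishes at the crossing.* Choose any $f=f_j\in J(v')$, so that $\|f\|\le\|v\|$. By (4) and (5),
$$
f(\mathbb EU_k)=\|v\|+O(r_k^{-2}),\qquad -f(\mathbb EU_{k-1})=\|v\|+O(r_{k-1}^{-2}).
$$
These errors remain $o(1)$ after multiplication by $r_k$ and $r_{k-1}$, respectively. Define the convex function
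$$
h(t)=\|v\|\,g_k\Bigl(\frac{T+t}{2T},\,tv'\Bigr)+f(Re'+tv'),\qquad |t|\le T/2 .
$$
Apply the inequalities $\|v\|\,\|u\|\ge\pm f(u)$ inside the definitions of $g_k$ and $g_{k-1}$. They give
$$
h(t)\ge-o(1),\qquad \|v\|\,g_{k-1}(1,0)\ge Rf(e')-o(1). \tag{6}
$$

Put $\Delta=f(e')-J_v(e)$. On side $k$ we have $\theta L_k=(T+t)\|v\|$ and $\theta J_{w_k}=(T+t)J_v$. The terms $2(T+t)t\|v\|^2$ on the two sides of (3) cancel, leaving
$$
\Phi'(tv')-\Phi(tv)+\Psi_k(tv')+2(T+t)h(t)
=-2A_k(Re+tv)+2(T+t)R\Delta+o(1). \tag{7}
$$
Apart from the error term, the right-hand side is affine in $t$.

Next use (3) at the end of side $k-2$, where $x=\varepsilon v$ and $x'=\varepsilon v'+o(1)$. By (1) and the Lipschitz bounds, we may replace both points by zero:
$$
\Phi'(0)-\Phi(0)+\Psi_{k-1}(0)\approx-2RA_{k-1}(e).
$$
Subtract this from (7) at $t=0$. Since $A_k-A_{k-1}=-(T+\varepsilon)J_v$, the result is
$$
2(T+\varepsilon)\|v\|\,g_{k-1}(1,0)+2Th(0)\approx2TRf(e').
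$$
Together with the two inequalities in (6), this shows that
$$
h(0)\approx0. \tag{8}
$$

*5. Recovering $Q_Y$.* For $0\le t\le T/2$, put
$$
\begin{aligned}
D(t)&=2Q_Y(tv)-2Q_{Y'}(tv'),\\
S(t)&=\Psi_k(tv')+\Psi_k(-tv')-2\Psi_k(0),\\
\Gamma(t)&=S(t)+T\bigl(h(t)+h(-t)-2h(0)\bigr).
\end{aligned}
$$
The functions $S$ and $\Gamma$ are convex and nonnegative, and they vanish at zero. Add (7) at $t$ and at $-t$, and subtract twice (7) at zero. By (8),
$$
D(t)\approx S(t)+2(T+t)h(t)+2(T-t)h(-t).
$$
Both coefficients $2(T\pm t)$ lie in $[T,3T]$. Hence (6) and (8) give $\Gamma\lesssim D\lesssim3\Gamma$. For $0\le t\le M$, convexity now yields
$$
0\lesssim D(t)\lesssim\frac{6M}{T}\,\Gamma(T/2)\lesssim\frac{6M}{T}\,D(T/2). \tag{9}
$$

In every normed space, convexity of the squared norm gives $Q_{Y'}(x)\ge\|x\|^2-\mathbb E\|Y'\|^2$. So (1) and (4) imply
$$
D(T/2)\lesssim2\omega_j(T),\qquad \omega_j(T):=\Phi(Tv/2)-\|Tv/2\|^2 .
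$$
The function $\omega_j$ depends only on $v$ and $Y$. Since $v$ is smooth and $Y$ is bounded with mean zero, $\omega_j(T)/T\to0$ as $T\to\infty$. Choose $T$ so that $6M\omega_j(T)/T\le\eta/2$ for all $j$. Then (9) becomes
$$
0\lesssim Q_Y(tv)-Q_{Y'}(tv')\lesssim\eta/2\qquad(0\le t\le M). \tag{10}
$$

*6. Recovering $J_v(e)$.* By (6), (8) and (10), we have $0\lesssim Th(1)\lesssim\Gamma(1)\lesssim1$. Subtracting (7) at $t=0$ from (7) at $t=1$ gives
$$
\begin{aligned}
2R\Delta\approx{}&[\Phi'(v')-\Phi'(0)]-[\Phi(v)-\Phi(0)]+[\Psi_k(v')-\Psi_k(0)]\\
&+2(T+1)h(1)+2A_k(v).
\end{aligned}
$$
By (1) and the Lipschitz bounds of step 2, it follows that $2R|\Delta|\lesssim C_T$, where $C_T$ does not depend on $R,\varepsilon,\rho$. Choose $R\ge C_T/\eta$, so that $|\Delta|\lesssim\eta/2$.

Finally, take $\varepsilon$ small and then $\rho$ large. The last estimate and (10) give (c) and (b) for all $j$, and (1) gives the moment bound. ∎

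*Comment.* The functions $\Psi_k$ and $h$ record the freedom of a realization to place mass near corners of its unit ball. The proof does not describe this freedom. It uses only that any curvature gained near zero would remain visible at distance $T/2$, where the energy of $X$ leaves no room for it.

## 5. The lower bound

### 5.1. Detecting every non-Hilbert direction

**Lemma 5.1 (Local coordinates).** *Let $F$ have finite dimension $\kappa\ge1$, and suppose that $H(F)=\{0\}$. There are a bounded symmetric random vector $Y$ in $F$ and numbers $t_1,\dots,t_\kappa>0$ such that*
$$
\Theta_Y(x)=\bigl(Q_Y(t_ix)-t_i^2Q_Y(x)\bigr)_{i=1}^{\kappa}
$$
*is bi-Lipschitz on some ball of $F$.*

*Proof.* *1. A nondegenerate third derivative.* Let $N=\|\cdot\|^2$. By Alexandrov's theorem, a convex function on $\mathbb R^\kappa$ has a second-order Taylor expansion at almost every point [4, §6.4]. Fix such a point $x_0\ne0$ for $N$. By homogeneity, there are a linear form $l$ and a quadratic form $q$ with
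$$
N(tx_0+y)=t^2N(x_0)+t\,l(y)+q(y)+o(1)\qquad(|t|\to\infty), \tag{11}
$$
uniformly for bounded $y$.

We claim that the distribution $u_z=\partial_{x_0}^2\partial_zN$ is nonzero whenever $z\ne0$. Suppose that $u_z=0$. For each $s\in\mathbb R$, the continuous function $y\mapsto N(y+sz)-N(y)$ is then annihilated by $\partial_{x_0}^2$. By mollification, it is affine on every line parallel to $x_0$. On the other hand, (11) gives
$$
N(tx_0+y+sz)-N(tx_0+y)=ts\,l(z)+q(y+sz)-q(y)+o(1).
$$
The error is affine in $t$ and tends to zero, so it vanishes. At $t=0$ we get $N(y+sz)=N(y)+q(y+sz)-q(y)$. Thus $z\in H(F)=\{0\}$, which proves the claim.

*2. Choice of $Y$.* Smooth compactly supported probability densities span the test functions. By the claim, we can choose such densities $\varphi_1,\dots,\varphi_\kappa$ for which $z\mapsto(\langle u_z,\varphi_j\rangle)_j$ is invertible. Let $Y_j$ have density $\varphi_j$, and put
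$$
\Phi_j(x)=\mathbb EN(x+Y_j),\qquad
c_{j,z}(t)=\partial_{x_0}^2\partial_z\Phi_j(tx_0)=-\int N(tx_0+y)\,\partial_{x_0}^2\partial_z\varphi_j(y)\,dy .
$$
Then $c_{j,z}(0)=\langle u_z,\varphi_j\rangle$. A third derivative of $\varphi_j$ integrates to zero against every polynomial of degree at most two. So (11) gives $c_{j,z}(t)\to0$ as $|t|\to\infty$.

Let $Y$ be the uniform mixture of the $2\kappa$ random vectors $\pm(Y_j-jax_0)$, where $a>0$. The function $Q_Y$ is smooth. For $1\le i\le\kappa$,
$$
2\kappa\,\partial_{x_0}^2\partial_zQ_Y(iax_0)
=\sum_j\bigl[c_{j,z}((i-j)a)-c_{j,z}(-(i+j)a)\bigr]\longrightarrow\langle u_z,\varphi_i\rangle
$$
as $a\to\infty$. Fix $a$ so large that the left-hand sides define an invertible linear map of $z$. Then $t\mapsto\partial_zQ_Y(tx_0)$ is not affine for any $z\ne0$.

*3. Choice of the $t_i$.* The derivative of $x\mapsto Q_Y(tx)-t^2Q_Y(x)$ at $x_0$ is the functional
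$$
z\mapsto t\,\partial_zQ_Y(tx_0)-t^2\,\partial_zQ_Y(x_0).
$$
By step 2, these functionals have no common nonzero kernel vector. They are even in $t$, so $\kappa$ of them with $t>0$ form a basis of $F^*$. The inverse function theorem completes the proof. ∎

### 5.2. Counting pairs of vectors

*Proof of the lower bound in Theorem 2.2.* By Lemma 2.1 and passage to subspaces, it suffices to treat
$$
E=F\oplus_2\mathbb R^\nu,\qquad H(F)=\{0\},\qquad \dim F=\kappa<\infty,\qquad 0\le\nu\le3 .
$$
Suppose that every finitely supported $E$-valued random vector is realized in dimension at most $d$. We show that $d\ge\kappa+\nu$.

*1. The data of a pair.* Take $Y$, the numbers $t_i$, and a ball $B\subset F$ from Lemma 5.1. If $\kappa=0$, take $Y=0$ and omit $\Theta_Y$. Write $x=(x_F,x_H)$. Since $Q_Y(x)=Q_Y(x_F)+\|x_H\|^2$, we have $\Theta_Y(x)=\Theta_Y(x_F)$.

Let $e$ be the first basis vector of $\mathbb R^\nu$, or zero if $\nu=0$. Define
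$$
\mathcal D(x,y)=\bigl(\Theta_Y(x),\ \Theta_Y(y),\ \|x\|^2,\ \|y\|^2,\ \|x-y\|^2,\ \langle x_H,e\rangle,\ \langle y_H,e\rangle\bigr).
$$
Consider the pairs with $x_F,y_F\in B$ and
$$
x_H=(a_1,a_2,0),\qquad y_H=(b_1,b_2,b_3),\qquad a_i,b_i\in[1,2],
$$
where only the first $\nu$ coordinates are kept. This family has dimension $m=2\kappa+\min\{2\nu,5\}$.

On this family $\mathcal D$ has a Lipschitz inverse. Indeed, $\Theta_Y$ determines $x_F$ and $y_F$. Subtracting their contributions from the three squared norms gives $\|x_H\|^2$, $\|y_H\|^2$ and $\langle x_H,y_H\rangle$. The last two entries of $\mathcal D$ are $a_1$ and $b_1$. We then recover $a_2,b_2,b_3$ in turn, and every denominator and square root involved is at least one.

Hence, for all small $\delta>0$, there are $n\ge c\delta^{-m}$ pairs $(x_i,y_i)$ whose data are $4\delta$-separated. Here and below, the constants $c,c',c'',C$ are independent of $\delta$.

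*2. Transfer to a realizing space.* Form the list $x_1,y_1,\dots,x_n,y_n$. In almost every list, all entries and all sums of consecutive entries are smooth. Perturb our list slightly so that this holds. Also replace $Y$ by a uniformly close, finitely supported, symmetric random vector. By continuity we may keep the data $3\delta$-separated, with $Y$ and all entries bounded independently of $\delta$. At a smooth point, $J_x(e)=\langle x_H,e\rangle$.

Apply Proposition 4.1 with $M=\max\{1,t_1,\dots,t_\kappa\}$ and with $\eta$ small enough. It provides $G,Y',e'$ and quadruples $(x_i',f_i,y_i',g_i)$, where $f_i\in J(x_i')$ and $g_i\in J(y_i')$. The points
$$
\bigl(\Theta_{Y'}(x_i'),\ \Theta_{Y'}(y_i'),\ \|x_i'\|^2,\ \|y_i'\|^2,\ \|x_i'-y_i'\|^2,\ f_i(e'),\ g_i(e')\bigr)
$$
lie within $\delta$ of $\mathcal D(x_i,y_i)$, so they are $\delta$-separated.

The quadruples, $\|e'\|$ and $\mathbb E\|Y'\|^2$ are bounded independently of $\delta$. The displayed point is therefore a Lipschitz function of the quadruple, with a constant independent of $\delta$, $G$ and $Y'$. It follows that the quadruples are $c'\delta$-separated.

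*3. Packing.* By John's theorem [5], $G$ has a Euclidean norm $|\cdot|$ with $|x|\le\|x\|\le\sqrt d\,|x|$. Use it to identify $G^*$ with $G$. If $f\in J(x)$ and $\tilde f\in J(\tilde x)$, then
$$
(f-\tilde f)(x-\tilde x)\ge(\|x\|-\|\tilde x\|)^2\ge0 .
$$
As in Minty's parametrization of monotone sets [9], this implies
$$
|x-\tilde x|^2+|f-\tilde f|^2\le|(x+f)-(\tilde x+\tilde f)|^2 .
$$
Thus the points $(x_i'+f_i,\ y_i'+g_i)$ are $c''\delta$-separated. They lie in a Euclidean ball of bounded radius and of dimension at most $2d$. Comparing volumes gives
$$
c\delta^{-m}\le n\le C\delta^{-2d}.
$$
Letting $\delta\to0$, we obtain $2d\ge m\ge2(\kappa+\nu)-1$. Since $d$ is an integer, $d\ge\kappa+\nu$. ∎

*Comment.* This count explains both terms of $\kappa+3$. The energy detects all $2\kappa$ non-Hilbert coordinates of a pair. In the Hilbert summand, bias and energy together detect five inner products, one more than the number of coordinates of two planar vectors.

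## 6. Applications to specific norms

**Corollary 6.1 (Characterization of Hilbert space).** *The number $d(E)$ is finite if and only if $E=F\oplus_2H$ isometrically, with $F$ finite-dimensional and $H$ Hilbert. If $\dim E\ge4$, then $d(E)\le3$ if and only if $E$ is a Hilbert space, and in that case $d(E)=3$.*

This is immediate from Theorem 2.2.

**Corollary 6.2 (Spaces with no reduction).** *We have $d(E)=\dim E$ for each of the following spaces.*

*(a) $\ell_q^n$, where $n\ge2$, $1\le q\le\infty$ and $q\ne2$.*

*(b) The real $m\times n$ matrices, $m,n\ge2$, with a Schatten $q$-norm, where $1\le q\le\infty$ and $q\ne2$.*

*(c) $E_1\oplus_1E_2$, where $E_1$ and $E_2$ are nonzero Banach spaces.*

*Moreover, $d(E)=\infty$ for $c_0$ and for every infinite-dimensional $L^q$ with $q\ne2$.*

*Proof.* Surjective linear isometries preserve $H(E)$. Signed permutations act irreducibly in (a), and signed permutations of rows and columns act irreducibly in (b). These spaces are not Hilbert, so $H(E)=\{0\}$.

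In (c), let $z=(z_1,z_2)$ with, say, $z_1\ne0$, and take $x=(0,x_2)\ne0$. The function $\|x+tz\|=|t|\,\|z_1\|+\|x_2+tz_2\|$ is positive and has a corner at $t=0$. Its square is not a polynomial, so again $H(E)=\{0\}$.

The spaces in the last assertion contain isometric copies of spaces from (a) of arbitrarily large dimension. ∎

**Remark 6.3 (The role of the energy).** Let $E=H_1\oplus_1\dots\oplus_1H_k$ with $k\ge2$ nonzero Hilbert spaces, as in clipping by a sum of layerwise Frobenius norms. Apply Lemma 3.2 to each component, with $S=\|X\|$. This reproduces the norm distribution and the bias at all thresholds in dimension $3k$, however large the layers are. By Corollary 6.2(c), also requiring the energy raises the necessary dimension to $\sum_i\dim H_i$.

## 7. Related work and motivation

The question comes from Litvinov's three-dimensional realization theorem [8], the closest earlier result we know. Our upper bound is deduced from it. The description of the clipped mean as a polygonal path also comes from that paper, where it serves to construct realizations. Here it serves to constrain them. Further motivation comes from Pethick et al. [11], whose algorithms clip by the dual norm of a gradient estimate. Their examples include norms of all three types in Corollary 6.2.

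Kallenberg and Sztencel [6] found another exact reduction: a Hilbert-valued martingale has a planar counterpart with the same norms and, in discrete time, the same increment norms (see also [7]). Ding, Lee and Peres [3] give a version up to constants for uniformly smooth spaces. Impossibility theorems for metric dimension reduction, such as [10] for the nuclear norm, concern all pairwise distances in a finite set. They do not apply directly here, since a realization is not required to be an image of the original vector.

Several of our tools are classical. The Hilbert summand is studied in [1], and the map $(x,f)\mapsto x+f$ is due to Minty [9]. Counting parameters to rule out a finite-dimensional target is in the spirit of Bessaga's theorem that no finite-dimensional space contains all normed planes isometrically [2]. The new ingredients are Proposition 4.1, which makes such a count possible, and Lemma 5.1, which makes it sharp.

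## 8. Verification and use of AI

This paper was written by an AI system. Its proofs have not been checked in a proof assistant. Apart from textbook results, the only external input to the proofs is Theorem 3.1, which is used for the upper bound alone.

## 9. Conclusion

The dimension needed to reproduce the norm distribution, bias and energy of radial clipping at all thresholds is $\min\{\dim E,\kappa(E)+3\}$. A Hilbert $\ell_2$-summand can be compressed to three dimensions, and the rest of the space cannot be compressed at all.

The result has two limitations. It concerns exact realization, and we give no bounds for realization up to a prescribed error. Also, when $d(E)=\infty$, the distribution that excludes dimension $d$ depends on $d$. We do not prove that one distribution excludes all finite dimensions at once.
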